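# The critical coarsest-level tolerance for conjugate gradients preconditioned by a symmetric multigrid V-cycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a convergent multigrid V-cycle is used as a solver, coarsest-level errors of size $\epsilon$ move all iterates by $O(\epsilon)$. The coarsest-level tolerance can therefore be proportional to the target accuracy $\theta$. Vacek, Carson, and Soodhalter, who proved this, asked what remains true when the V-cycle is a preconditioner.

We answer this question for standard conjugate gradients and two flexible variants, in exact arithmetic, for symmetric V-cycles with energy-norm contraction number at most $\rho<1$. The $O(\epsilon)$ bound holds uniformly in the problem and the iteration number if and only if $\rho<1/2$. For every $\rho$ and an initial error of norm one, a tolerance of order $\theta^p$ keeps the iterates within $\theta$ of the unperturbed ones whenever $p$ exceeds an explicit exponent $p_*(\rho)$. For $1\le p<p_*(\rho)$ and small $\theta$, we construct algebraic two-level methods on which the tolerance $\theta^p$ increases the iteration count by a fixed factor. Since $p_*(\rho)$ grows like $(1-\rho)^{-1/2}$, no fixed power of $\theta$ suffices for all convergent V-cycles.

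## 1. Introduction

A multigrid V-cycle for a symmetric positive definite (SPD) system $Ax=b$ can be iterated on its own, or it can precondition the conjugate gradient method (CG). In both roles it needs one coarsest-level solve per cycle. If that level is too large for an exact factorization, one has to decide how accurate this solve should be.

Vacek, Carson, and Soodhalter [14] treat the first role. Suppose that the error propagation matrix $E$ of the V-cycle with exact coarsest-level solves satisfies $\|E\|_A\le\rho<1$, and that each approximate solve has energy-norm error at most $\epsilon$. By [14, Theorem 3.2], the iterates obtained with exact and inexact solves satisfy
$$
\|x^{(n)}_{\rm ex}-x^{(n)}_{\rm in}\|_A\le\frac{\epsilon}{1-\rho}\qquad\text{for all }n. \tag{1.1}
$$
This says more than a bound on the worst-case rate. If the unperturbed method converges quickly for the right-hand side at hand, then the method with $\epsilon=(1-\rho)\theta$ does too, down to the level $\theta$. The use of the V-cycle as a preconditioner is left open in [14, Section 7].

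Several lines of work come close to this question. Convergence rates of CG with a variable preconditioner are studied in [1, 4, 8] under relative accuracy assumptions. Sharp worst-case bounds for flexible GMRES appear in [7]; the threshold $1/2$ found there concerns guaranteed convergence and is a different phenomenon from ours. The theory of inexact Krylov methods [5, 12, 15] mainly controls the gap between the true and updated residuals of the perturbed process, and [13] discusses its superlinear convergence. Greenbaum [6] interprets perturbed CG as exact CG for a larger matrix. The closest result that we know is due to Chen and Trogdon [2], who prove forward stability of the Lanczos process when the spectral distribution is sufficiently regular. An analogue of (1.1) must hold without such an assumption.

We determine how far (1.1) extends to CG preconditioned by a symmetric V-cycle, assuming exact arithmetic outside the coarsest-level solver. The answer is governed by
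$$
p_*(\rho)=\sup_{s>0}\frac{s}{\operatorname{arsinh}(\xi\cosh s)},\qquad \xi=\sqrt{\frac{1-\rho}{\rho}}. \tag{1.2}
$$
This number equals one for $\rho\le1/2$ and exceeds one for $\rho>1/2$. For an initial error of norm one, we bound the difference of the iterates by $C(\rho,p)\epsilon^{1/p}$ for every $p>p_*(\rho)$, and also for $p=1$ if $\rho<1/2$. Examples show that the bound fails for $p=1$ if $\rho\ge1/2$, and for $1\le p<p_*(\rho)$. In the latter examples convergence is delayed, and no other Krylov method with the same preconditioner avoids the delay. The main new tool is a determinant inequality for tridiagonal matrices, which limits how much CG can amplify a perturbation while reducing the error by a given factor.

Section 2 fixes the notation and explains the threshold $1/2$ on an example. The upper bound is derived in Section 3 and the lower bound in Section 4. Section 5 draws the consequences for stopping criteria, and Section 6 lists remaining questions. Two technical derivations are placed in the appendices.

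## 2. Notation and motivating example

We use the setting of [14], with Galerkin coarse matrices and smoothers that are contractions in the energy norms. In addition, the V-cycle is *symmetric*: on each level the post-smoothing matrix is the transpose of the pre-smoothing matrix. Then $E$ is self-adjoint and positive semidefinite with respect to $\langle u,v\rangle=u^\top Av$; see, e.g., [16].

Let $\|E\|_A\le\rho$ with $0<\rho<1$, and put $\mu=1-\rho$ and $T=I-E$. The spectrum of $T$ lies in $[\mu,1]$. The matrix $T$ is also self-adjoint with respect to $(u,v)=\langle Tu,v\rangle$. The norm $|\cdot|$ of this inner product satisfies $\sqrt\mu\,\|u\|_A\le|u|\le\|u\|_A$. The symbol $\|\cdot\|$ denotes the Euclidean norm and operator norms.

**Algorithm 2.1.** Given $x^{(0)}$, repeat for $k=0,1,\dots$:

1. Put $r_k=b-Ax^{(k)}$ and compute $z_k$ by one V-cycle for $Az=r_k$, starting from zero.
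2. Put $d_0=z_0$. For $k\ge1$, use one of the following rules, the same in every step:
$$
d_k=z_k+\frac{r_k^\top z_k}{r_{k-1}^\top z_{k-1}}d_{k-1},\qquad
d_k=z_k-\frac{\langle z_k,d_{k-1}\rangle}{\langle d_{k-1},d_{k-1}\rangle}d_{k-1},\qquad
d_k=z_k-\sum_{i<k}\frac{\langle z_k,d_i\rangle}{\langle d_i,d_i\rangle}d_i .
$$
3. Put $x^{(k+1)}=x^{(k)}+\dfrac{r_k^\top d_k}{\langle d_k,d_k\rangle}\,d_k$.

The first rule gives standard preconditioned CG. The others give flexible CG with one stored direction and without truncation [8]. If a denominator vanishes, all later iterates equal the current one. The $A$-norm of the error never increases.

With exact coarsest-level solves the three variants coincide, and we call the method *exPCG*. Otherwise we speak of *inPCG*, and we write $e_k=x-x^{(k)}_{\rm in}$. Let $A_0$ be the coarsest-level matrix. As in [14], we assume that the exact and computed coarsest-level solutions satisfy
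$$
\|v_0^{(k)}-v^{(k)}_{0,\rm in}\|_{A_0}\le\epsilon\qquad\text{for all }k. \tag{2.1}
$$
By [14, Section 3], this error reaches the finest level through a matrix $S$ with $\|Sv\|_A\le\|v\|_{A_0}$. Hence
$$
z_k=Te_k+\delta_k,\qquad \delta_k=S(v^{(k)}_{0,\rm in}-v^{(k)}_0),\qquad \|\delta_k\|_A\le\epsilon. \tag{2.2}
$$

### 2.1. Motivating example

All our examples come from one family of two-level methods. Let $\Lambda$ be a diagonal matrix of order $N$ with entries in $[\mu,1]$. Choose $\sigma>0$ with $(1+\rho)/2\le\sigma^2<1$, and put
$$
\Sigma=\big(\Lambda-(1-\sigma^2)I\big)^{1/2},\qquad\text{so that}\qquad \tfrac\mu2 I\preceq\Sigma^2\preceq\sigma^2I .
$$
Let $A$ be block diagonal with $N$ blocks $\left[\begin{smallmatrix}1&-\sqrt\sigma\\-\sqrt\sigma&1\end{smallmatrix}\right]$. We use one symmetric Gauss–Seidel sweep for pre-smoothing and one for post-smoothing.

On each block the sweep has the $A$-self-adjoint iteration matrix $\left[\begin{smallmatrix}0&\sigma^{3/2}\\0&\sigma\end{smallmatrix}\right]$. In a suitable $A$-orthonormal basis it is therefore $R=\operatorname{diag}(\sigma I,0)$. Working in this basis, we choose the prolongation
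$$
P=\begin{bmatrix}\Sigma/\sigma\\(I-\Sigma^2/\sigma^2)^{1/2}\end{bmatrix},\qquad\text{which gives}\qquad A_0=I,\quad S=RP=\begin{bmatrix}\Sigma\\0\end{bmatrix}.
$$
If the coarsest-level solver multiplies its right-hand side by a matrix $B_0$, the preconditioned matrix is
$$
I-R(I-PB_0P^\top)R=\operatorname{diag}\big(\Lambda+\Sigma(B_0-I)\Sigma,\ I\big). \tag{2.3}
$$
In particular, $T=\operatorname{diag}(\Lambda,I)$ and $\|E\|_A\le\rho$.

Now fix $n$ and a small $\eta>0$. Let $\Lambda$ have $n+1$ distinct entries in $[\mu,\mu+\eta]$, followed by the entry $1$. Let $y$ be the basis vector belonging to this last entry. Take $e_0$ of norm one with exactly its first $n+1$ coordinates nonzero. In step $k$, let the solver add $(-1)^k\epsilon$ to the last entry of the exact solution, so that $\delta_k=(-1)^k\sigma\epsilon y$.

For $\epsilon=0$ the first $n$ steps do not break down, so they depend smoothly on $\epsilon$ near zero. The reflection $y\mapsto-y$ shows that all scalar coefficients are even functions of $\epsilon$. The derivative of $e_k$ at $\epsilon=0$ is thus obtained by freezing these coefficients at their exPCG values.

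As $\eta\to0$, the exPCG step lengths tend to $1/\mu$, since they lie in $[1/(\mu+\eta),1/\mu]$. The coefficient $|e_k|^2/|e_{k-1}|^2$ of $d_{k-1}$ tends to zero. In the limit the derivative is $\chi_ky$, where
$$
\chi_0=0,\qquad \chi_{k+1}=-\frac\rho\mu\,\chi_k-(-1)^k\frac\sigma\mu .
$$
Letting $\sigma\to1$ and taking the supremum over these examples, we obtain for each variant
$$
\sup\frac{\|x^{(n)}_{\rm ex}-x^{(n)}_{\rm in}\|_A}{\epsilon}\ \ge\ \frac1{1-\rho}\sum_{j=0}^{n-1}\Big(\frac{\rho}{1-\rho}\Big)^j. \tag{2.4}
$$

A bound $C(\rho)\epsilon$ is therefore impossible for $\rho\ge1/2$, and it requires $C(\rho)\ge1/(1-2\rho)$ for $\rho<1/2$. Two questions remain.

1. Does such a bound hold for $\rho<1/2$, beyond first order in $\epsilon$?
2. Which tolerance keeps inPCG close to exPCG for $\rho\ge1/2$?

## 3. Convergence analysis of the inPCG method

The function $\operatorname{arsinh}(\xi\cosh s)-s$ is larger than $\log\xi$ and tends to $\log\xi$ as $s\to\infty$. Hence $p_*(\rho)=1$ for $\rho\le1/2$, and $1<p_*(\rho)<\infty$ otherwise. We call $p$ *admissible* if $p>p_*(\rho)$, or if $p=1$ and $\rho<1/2$.

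In this section $p$ is admissible, $\|e_0\|_A=1$, and $0<\epsilon\le1$. The letter $C$ stands for positive constants that depend only on $\rho$ and $p$.

### 3.1. A perturbed three-term recurrence

Let $K\ge1$ be a large number, to be fixed in Section 3.3. Until then, no constant $C$ depends on $K$. We call an index $k\ge1$ *regular* if $\|e_{k-1}\|_A\ge K\epsilon^{1/p}$. This implies $\|e_j\|_A\ge K\epsilon$ for all $j<k$.

Let $k$ be regular. Appendix A shows that, in all three variants, the steps $j=0,\dots,k-1$ do not break down and satisfy
$$
a_je_{j+1}=(a_j+c_{j-1}-T)e_j-c_{j-1}e_{j-1}+f_j,\qquad c_j=a_j\frac{|e_{j+1}|^2}{|e_j|^2}, \tag{3.1}
$$
where quantities with index $-1$ are zero and
$$
\frac1C\le a_j\le C,\quad |f_j|\le C\epsilon,\quad |(e_j,e_{j+1})|\le C\epsilon|e_j|,\quad \|e_{j+1}\|_A^2\le\Big(1-\frac{\mu^2}{36}\Big)\|e_j\|_A^2. \tag{3.2}
$$
We measure the accumulated perturbation, in absolute and in relative terms, by
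$$
\epsilon_k=\epsilon\|e_{k-1}\|_A^{1-p}\le\epsilon^{1/p},\qquad \tau_k=\epsilon\|e_{k-1}\|_A^{-p}\le K^{-p}.
$$
The geometric decay in (3.2) gives
$$
\sum_{j=0}^{k-1}\frac{\epsilon}{|e_j|}+\sum_{j=1}^{k-1}\frac{\epsilon_j}{|e_j|}\le C\tau_k. \tag{3.3}
$$

Put $q_j=e_j/|e_j|$ and $Q_k=[q_0,\dots,q_{k-1}]$. We regard $Q_k$ as a map from Euclidean $\mathbb R^k$ to the space with inner product $(\cdot,\cdot)$, and we denote its adjoint by $Q_k^*$.

Let $H_k$ be the symmetric tridiagonal matrix with indices $0,\dots,k-1$, diagonal entries $a_j+c_{j-1}$, and off-diagonal entries $-\beta_j$, where $\beta_j=a_j|e_{j+1}|/|e_j|$. Then $\|H_k\|\le C$. Since $\beta_j^2=a_jc_j$, we have $\det H_j=a_0\cdots a_{j-1}$ for $j\le k$. Relation (3.1) becomes
$$
Tq_j=\sum_i(H_k)_{ij}\,q_i+f_j/|e_j|,\qquad j\le k-2. \tag{3.4}
$$

### 3.2. Propagation of local errors

Let $0<\lambda_-<\lambda_+$, and put
$$
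\xi'=\sqrt{\frac{\lambda_-}{\lambda_+-\lambda_-}},\qquad h=\inf_{s\ge0}\big(p\operatorname{arsinh}(\xi'\cosh s)-s\big).
$$
Consider a symmetric tridiagonal matrix $H$ of order $m$ with spectrum in $(\lambda_-,\lambda_+)$ and nonzero subdiagonal entries. Let $\beta(H)$ be the modulus of the product of these entries. In Appendix B we prove
$$
|\det(H-tI)|\;\beta(H)^{p-1}\le C'e^{-2hm}(\det H)^p,\qquad t\in[\lambda_-,\lambda_+], \tag{3.5}
$$
where $C'$ depends only on $\lambda_\pm$ and $p$.

We fix $\lambda_-<\mu$ and $\lambda_+>1$ so close to $\mu$ and $1$ that $h>0$. To see that this is possible, write $\xi'=\vartheta\xi$ with $\vartheta<1$ close to one. If $p>p_*$, the concavity of $\operatorname{arsinh}$ gives $h\ge(p\vartheta-p_*)\operatorname{arsinh}\xi>0$. If $p=1$ and $\rho<1/2$, then $h\ge\log\xi'>0$.

Suppose that $k$ is regular and that the spectrum of $H_k$ lies in $(\lambda_-,\lambda_+)$. Let $X$ be a self-adjoint operator with spectrum in $[\lambda_-,\lambda_+]$, and consider
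$$
u_0=0,\qquad a_ju_{j+1}=(a_j+c_{j-1}-X)u_j-c_{j-1}u_{j-1}+g_j,\quad j<k. \tag{3.6}
$$
We use the familiar representation by associated polynomials; see, e.g., [17]. Let $H^{(j)}$ be the principal submatrix of $H_k$ with indices $j+1,\dots,k-1$, and let $\Pi_j=a_j\cdots a_{k-1}$. The recurrence for tridiagonal determinants gives
$$
u_k=\sum_{j<k}\psi_j(X)g_j,\qquad \psi_j(t)=\frac{\det(H^{(j)}-tI)}{\Pi_j},
$$
with $\psi_{k-1}=1/a_{k-1}$. For $j\le k-2$, Cramer's rule and the definition of $\beta_i$ yield
$$
\frac{\det H^{(j)}}{\Pi_j}=(H_k^{-1})_{jj}\le\frac1{\lambda_-},\qquad
\beta(H^{(j)})=\frac{\Pi_j}{a_ja_{k-1}}\,\frac{|e_{k-1}|}{|e_{j+1}|}\ge\frac{\Pi_j\|e_{k-1}\|_A}{C}.
$$
By interlacing, (3.5) applies to $H^{(j)}$. It follows that
$$
|\psi_j(t)|\le Ce^{-2h(k-1-j)}\|e_{k-1}\|_A^{1-p},\qquad t\in[\lambda_-,\lambda_+],\quad j<k.
$$
Summing over $j$, we conclude that
$$
\text{if all }g_j\text{ have norm at most }C\epsilon,\text{ then }u_k\text{ has norm at most }C\epsilon_k. \tag{3.7}
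$$

### 3.3. Loss of orthogonality

Define $y_0=e_0,y_1,\dots$ by (3.1), with the same coefficients $a_j,c_j$ but with $f_j=0$. Then $y_j=\pi_j(T)e_0$ for a polynomial $\pi_j$ of degree at most $j$ with $\pi_j(0)=1$. Put $w_j=Q_j^*e_j$, padded with zeros when needed, and $w_0=0$.

We show by induction that, for suitable $C_1$ and $K$, every regular $k$ satisfies
$$
|e_k-y_k|+\|w_k\|\le C_1\epsilon_k. \tag{3.8}
$$
Assume (3.8) for $1,\dots,k-1$, which is no assumption if $k=1$. Let $Y_k$ have the columns $y_j/|e_j|$, $j<k$. By (3.3),
$$
\|Q_k^*Q_k-I\|+\|Y_k-Q_k\|\le CC_1\tau_k. \tag{3.9}
$$
If $K$ is large in terms of $C_1$, then $Q_k$ and $Y_k$ have all their singular values in $[1/2,2]$.

We next locate the spectrum of $H_k$ by comparing it with $Q_k^*TQ_k$. By (3.3), (3.4), and (3.9), the first $k-1$ columns of $Q_k^*TQ_k-H_k$ form a matrix of norm at most $C(1+C_1)\tau_k$. By (3.1) with $j=k-1$, the last diagonal entry is
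$$
\frac{(f_j,e_j)-a_j(e_{j+1},e_j)-c_{j-1}(e_{j-1},e_j)}{|e_j|^2}.
$$
By (3.2) and the definition of $c_{j-1}$, its modulus is at most $C\tau_k$. Symmetry accounts for the rest of the last row, so
$$
\|Q_k^*TQ_k-H_k\|\le C(1+C_1)\tau_k.
$$
Since $\mu Q_k^*Q_k\preceq Q_k^*TQ_k\preceq Q_k^*Q_k$, the spectrum of $H_k$ lies in $(\lambda_-,\lambda_+)$ when $K$ is large in terms of $C_1$. Thus (3.7) is available.

The vectors $u_j=e_j-y_j$ satisfy (3.6) with $X=T$ and $g_j=f_j$. Hence $|e_k-y_k|\le C\epsilon_k$.

The vectors $u_j=w_j\in\mathbb R^k$ satisfy (3.6) with $X=H_k$ and
$$
(g_j)_i=\begin{cases}(q_i,f_j)-(f_i,e_j)/|e_i|,&i<j,\\ a_j(q_j,e_{j+1})-\beta_{j-1}(q_{j-1},e_j),&i=j,\\0,&i>j.\end{cases}
$$
This is a form of Paige's recurrence for the loss of orthogonality [9]. For $i<j$, it follows by taking the inner product of (3.1) with $q_i$ and inserting (3.4) into $(q_i,Te_j)=(Tq_i,e_j)$. For $i=j-1$, the two additional terms $\beta_{j-1}|e_j|$ and $-c_{j-1}|e_{j-1}|$ cancel. The cases $i\ge j$ follow from the zero pattern of $w_j$.

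By (3.2) and $\|Q_k\|\le2$,
$$
\|g_j\|\le C\epsilon+C\epsilon\sum_{i<j}\frac{|e_j|}{|e_i|}\le C\epsilon .
$$
Therefore $\|w_k\|\le C\epsilon_k$.

The constants in these two applications of (3.7) depend neither on $C_1$ nor on $K$. We define $C_1$ as their sum and then fix $K$. This closes the induction.

### 3.4. Comparison with the exact iterates

Let $k$ be regular. The columns of $Y_k$ are linearly independent, so they form a basis of $\mathcal K_k=\operatorname{span}\{e_0,\dots,T^{k-1}e_0\}$. The exPCG error $e_k^{\rm ex}$ is the element of $e_0+T\mathcal K_k$ that is $A$-orthogonal to $T\mathcal K_k$. Thus $y_k-e_k^{\rm ex}=TY_kv$ for some $v\in\mathbb R^k$, and
$$
\|TY_kv\|_A^2=(Y_kv,y_k)\le\|v\|\,\|Y_k^*y_k\|\le\frac2{\sqrt\mu}\|TY_kv\|_A\|Y_k^*y_k\|.
$$
By (3.8) and (3.9),
$$
\|Y_k^*y_k\|\le2|y_k-e_k|+\|Y_k-Q_k\|\,|e_k|+\|w_k\|\le C\epsilon_k .
$$
Consequently, $\|e_k-e_k^{\rm ex}\|_A\le C\epsilon_k\le C\epsilon^{1/p}$.

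This estimate is trivial for $k=0$. It therefore holds up to and including the first index $k$ with $\|e_k\|_A<K\epsilon^{1/p}$. At that index both errors are at most $C\epsilon^{1/p}$, and neither increases afterwards. So the estimate holds for all indices. It is also trivial for $\epsilon>1$, and scaling removes the normalization of $e_0$. We have arrived at the following result.

**Theorem 3.1.** *Let $0<\rho<1$, and let either $p>p_*(\rho)$, or $p=1$ and $\rho<1/2$. There is a constant $C=C(\rho,p)$ with the following property. For every symmetric V-cycle with $\|E\|_A\le\rho$, every $b$ and $x^{(0)}$, and every coarsest-level solver satisfying (2.1), each variant of Algorithm 2.1 satisfies*
$$
\|x^{(n)}_{\rm ex}-x^{(n)}_{\rm in}\|_A\le C\,\epsilon^{1/p}\,\|x-x^{(0)}\|_A^{1-1/p}\qquad\text{for all }n. \tag{3.10}
$$

The solver may be nonlinear and may change from step to step. Even then, the standard recurrence obeys the same estimate as the flexible ones.

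## 4. Effects of a tolerance with subcritical exponent

Let $\rho>1/2$ and $1\le p<p_*(\rho)$. We place the initial error on the lower part of the spectrum of $T$ and let the coarsest-level solver couple it weakly to the upper part. The sensitivity of CG to well-separated large eigenvalues is classical; cf. [6]. Our task is to make it match (1.2).

For $\mu<t_1<t_2<1$, put $J_1=[\mu,t_1]$ and $J_2=[t_2,1]$. Let $G_1$, $G_2$, and $G$ be the Green functions, with pole at infinity, of the complements of $J_1$, $J_2$, and $J_1\cup J_2$. For real $t\notin J_1$,
$$
G_1(t)=\operatorname{arcosh}\frac{|2t-\mu-t_1|}{t_1-\mu}.
$$
Define $s>0$ by $\cosh^2s=\rho/(t_1-\mu)$. Then $G_1(1)=2s$ and $G_1(0)=2\operatorname{arsinh}(\xi\cosh s)$. By (1.2), we can fix $t_1$ and $t_2$ such that
$$
p':=G_1(t_2)/G_1(0)>p.
$$

Let $\omega$ be the harmonic measure at $0$ of $\Omega=\overline{\mathbb C}\setminus(J_1\cup J_2)$. It is a probability measure without atoms, and $\alpha=\omega(J_2)$ lies in $(0,1)$; see [10, Chapter 4]. For a nonzero polynomial $\pi$ of degree at most $m$, the function $\log|\pi|-mG$ is subharmonic and bounded above in $\Omega$. Hence
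$$
\log|\pi(0)|\le mG(0)+\int\log|\pi|\,d\omega. \tag{4.1}
$$
The function $G_1-G$ is bounded and harmonic in $\Omega$, with boundary values $G_1$. Since $G_1$ increases on $J_2$,
$$
0<G(0)=G_1(0)-\int G_1\,d\omega\le(1-\alpha p')\,G_1(0). \tag{4.2}
$$
We can therefore fix $\nu$ with
$$
1<\nu<(1-\alpha p)\,G_1(0)/G(0). \tag{4.3}
$$

**The problem.** Given $\theta\in(0,1)$, put $\epsilon=\theta^p$ and $n=\lceil\log(2/\theta)/G_1(0)\rceil$. Take the Gauss quadrature rules with $\lceil\nu n\rceil+1$ nodes for the probability measures $\omega|_{J_1}/(1-\alpha)$ and $\omega|_{J_2}/\alpha$. Use the two-level method of Section 2.1, with the nodes of both rules on the diagonal of $\Lambda$.

For $i=1,2$, let $u_i$ be the unit vector that carries the square roots of the weights of the $i$th rule and is zero elsewhere. Let $e_0$ have the coordinates $(u_1,0)$. The Chebyshev bound on $J_1$ gives
$$
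\|x-x^{(n)}_{\rm ex}\|_A\le2e^{-nG_1(0)}\le\theta .
$$

**The coarsest-level solver.** Put $\varphi=\mu\epsilon/4$. Let $U$ be the rotation in the plane of $u_1$ and $u_2$ with $Uu_1=u_1\cos\varphi+u_2\sin\varphi$. Define
$$
\tilde\Lambda=U^\top\Lambda U,\qquad B_0=I+\Sigma^{-1}(\tilde\Lambda-\Lambda)\Sigma^{-1}.
$$
Then $\|B_0-I\|\le(2/\mu)\,2\varphi=\epsilon$, so $B_0$ is SPD. In step $k$ the exact coarsest-level solution is $S^\top e_k$ in our coordinates, and its norm is at most $\|e_k\|_A\le1$. The solver $B_0$ thus satisfies
$$
\|v_0^{(k)}-v^{(k)}_{0,\rm in}\|_{A_0}\le\epsilon\|v_0^{(k)}\|_{A_0}\le\epsilon . \tag{4.4}
$$

**The error of inPCG.** By (2.3), the preconditioned matrix is $\operatorname{diag}(\tilde\Lambda,I)$. After $m\le\nu n$ steps the error has coordinates $(\pi(\tilde\Lambda)u_1,0)$, where $\deg\pi\le m$ and $\pi(0)=1$. The Gauss rules integrate $\pi^2$ exactly, so the norm $\Delta$ of this error satisfies
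$$
\Delta^2=\|\pi(\Lambda)Uu_1\|^2=\frac{\cos^2\varphi}{1-\alpha}\int_{J_1}\pi^2\,d\omega+\frac{\sin^2\varphi}{\alpha}\int_{J_2}\pi^2\,d\omega .
$$
Jensen's inequality on each interval turns (4.1) into
$$
0\le mG(0)+(1-\alpha)\log\frac{\Delta}{\cos\varphi}+\alpha\log\frac\Delta{\sin\varphi}.
$$
Using $\cos\varphi\ge1/2$ and $\sin\varphi\ge\varphi/2$, we obtain
$$
\Delta\ge\frac\mu8\,\epsilon^\alpha e^{-mG(0)}\ge c_0\,\theta^{\,\alpha p+\nu G(0)/G_1(0)}, \tag{4.5}
$$
with $c_0>0$ independent of $\theta$. By (4.3), the exponent of $\theta$ is smaller than one.

**The size of the delay.** Keep $p$ fixed and let $\mu$ be small. Choose $t_1=2\mu$ and $t_2=L\mu$, where $L$ is defined by $\operatorname{arcosh}(2L-3)=2p\operatorname{arcosh}3$. Then $G_1(0)=\operatorname{arcosh}3$ and $p'=2p$, so (4.2) gives $\alpha p<1/2$. Moreover,
$$
G(0)\le G_2(0)=2\operatorname{artanh}\sqrt{L\mu}.
$$
Thus (4.3) admits $\nu=c_p/\sqrt\mu$, with $c_p>0$ depending only on $p$.

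**CG on the coarsest level.** The same delay occurs with an iterative solver. Replace $P$ by $PB_0^{1/2}$. This leaves exPCG unchanged and makes $A_0=B_0$. Let the solver be one CG step from zero, which satisfies (4.4) because $\|I-A_0\|\le\epsilon$. If $\ell_k>0$ is its step length, then in the first $N$ coordinates
$$
z_k=\ell_k\tilde\Lambda e_k+(1-\ell_k)(1-\sigma^2)e_k,
$$
and the other coordinates vanish.

Fix $\theta$ and let $\sigma\to1$. The matrix $\tilde\Lambda$ does not change, and the last term tends to zero. The iterates of Algorithm 2.1 are invariant under positive scalings of the vectors $z_k$. For the first rule, this follows from
$$
\frac{d_k}{r_k^\top z_k}=\sum_{j\le k}\frac{z_j}{r_j^\top z_j}.
$$
The limiting process is therefore the one estimated in (4.5), and it has no breakdown within $\nu n$ steps. By continuity, (4.5) holds with $c_0/2$ for $\sigma$ close to one.

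The next theorem collects these findings.

**Theorem 4.1.** *Let $1/2<\rho<1$ and $1\le p<p_*(\rho)$. There are $\nu>1$ and $c>0$ such that the following holds for all sufficiently small $\theta$. There exist a two-level method with symmetric Gauss–Seidel smoothing and $\|E\|_A\le\rho$, an initial error of norm one, a coarsest-level solver satisfying (4.4) with $\epsilon=\theta^p$, and an integer $n$ of order $\log(1/\theta)$, such that each variant of Algorithm 2.1 gives*
$$
\|x-x^{(n)}_{\rm ex}\|_A\le\theta,\qquad \|x-x^{(m)}_{\rm in}\|_A\ge\theta^{1-c}\quad\text{for all }m\le\nu n .
$$
*The solver can be either one CG step or a fixed SPD matrix. In the second case, the lower bound holds for every approximation in $x^{(0)}$ plus the $m$th preconditioned Krylov subspace. For fixed $p$ and $\rho$ sufficiently close to one, one can take $\nu=c_p(1-\rho)^{-1/2}$.*

Taking $m=n$ shows that (3.10) is false for $1\le p<p_*(\rho)$. By (4.4), it remains false when the coarsest-level problems are solved to *relative* accuracy $\epsilon$.

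## 5. Absolute coarsest-level stopping criteria for inPCG

The criterion proposed in [14] stops the coarsest-level solver once a computable upper bound on its error is at most $\epsilon$. By Theorem 3.1, it can be used inside CG with
$$
\epsilon=(\theta/C)^p\,\|x-x^{(0)}\|_A^{1-p}
$$
for any admissible $p$. This choice guarantees
$$
\|x-x_{\rm in}^{(n)}\|_A\le\|x-x_{\rm ex}^{(n)}\|_A+\theta\qquad\text{for all }n.
$$
Some rounded values of the critical exponent follow.

| $\rho$ | $\le1/2$ | $0.62$ | $2/3$ | $0.8$ | $0.9$ | $0.99$ |
|---|---|---|---|---|---|---|
| $p_*(\rho)$ | $1$ | $1.11$ | $1.18$ | $1.50$ | $2.11$ | $6.63$ |

As $\xi$ decreases to zero, $\xi s/\operatorname{arsinh}(\xi\cosh s)$ decreases to $s/\cosh s$. By Dini's theorem the convergence is uniform on $[0,\infty]$. Hence
$$
\lim_{\rho\to1}\sqrt{1-\rho}\;p_*(\rho)=\max_{s>0}\frac s{\cosh s}\approx0.663 .
$$

The two model problems of [14] have $\|E\|_A\approx0.15$ and $\|E\|_A\approx0.62$, so they lie on opposite sides of the threshold. The working assumption $\|E\|_A<2/3$ used there justifies a tolerance proportional to $\theta$ for the standalone V-cycle. By Theorem 4.1, it does not justify one for inPCG. This is a worst-case statement and does not predict a delay for those particular problems.

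## 6. Conclusions and open problems

For CG preconditioned by a symmetric V-cycle, a bound of the form (1.1) holds with a constant depending only on $\rho$ exactly when $\rho<1/2$. Above this threshold, the tolerance needed to follow the exact iterates to within $\theta$ is a higher power of $\theta$, with critical exponent (1.2).

We have not decided whether (3.10) holds at $p=p_*(\rho)$ for $\rho>1/2$. We have also not computed the constant in (3.10), which would be needed in a practical implementation; (2.4) bounds it from below for $p=1$.

Our examples are algebraic, and their initial errors lie in the slowly converging modes. It would be useful to know for which discretized differential equations a comparable delay occurs. The critical exponent for nonsymmetric V-cycles also remains open.

## Appendix A. Derivation of (3.1) and (3.2)

In this appendix $\|\cdot\|$ is the $A$-norm, orthogonality refers to $\langle\cdot,\cdot\rangle$, and implied constants depend only on $\rho$. We consider steps $j$ with $\|e_j\|\ge K\epsilon$, where $K\ge2/\mu$.

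Put $\gamma_j=\langle e_j,z_j\rangle=r_j^\top z_j$. By (2.2),
$$
\gamma_j=|e_j|^2+O(\epsilon\|e_j\|),\qquad \tfrac\mu2\|e_j\|^2\le\gamma_j\le2\|e_j\|^2,\qquad\|z_j\|\le2\|e_j\|.
$$
For $j\ge1$, these relations and the self-adjointness of $T$ give
$$
\frac{\gamma_j}{\gamma_{j-1}}=\frac{|e_j|^2}{|e_{j-1}|^2}+O\Big(\frac{\epsilon}{\|e_{j-1}\|}\Big),\qquad
\big|\langle z_j,e_{j-1}\rangle-\langle e_j,z_{j-1}\rangle\big|\le2\epsilon\|e_{j-1}\|. \tag{A.1}
$$

In every variant $e_j$ is orthogonal to $d_j-z_j$. Thus $\langle e_j,d_j\rangle=\gamma_j>0$, and no breakdown occurs. The step $s_j=e_j-e_{j+1}$ equals $d_j/a_j$, where $a_j=\|d_j\|^2/\gamma_j$, and $\|s_j\|\le\|e_j\|$. We will verify that
$$
\|d_j\|\le3\|e_j\|. \tag{A.2}
$$
This implies $\mu/2\le a_j\le18/\mu$ and $\|s_j\|=\gamma_j/\|d_j\|\ge\frac\mu6\|e_j\|$. Since $s_j\perp e_{j+1}$, the first and last bounds in (3.2) follow. For (3.1) and the other two bounds, it is enough to show
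$$
\langle e_{j+1},z_j\rangle=O(\epsilon\|e_j\|),\qquad\|d_j-z_j-c_{j-1}s_{j-1}\|=O(\epsilon). \tag{A.3}
$$
Both (A.2) and (A.3) are clear for $j=0$.

**The standard variant.** Put $\phi_j=a_j\langle e_{j+1},z_j\rangle/\gamma_j$, so that $\phi_0=0$. For $j\ge1$, the relations $e_{j+1}\perp d_j$ and $e_j\perp d_{j-1}$ give $\phi_j=\langle d_j,d_{j-1}\rangle/\gamma_{j-1}$. Furthermore,
$$
\langle d_j,d_{j-1}\rangle=a_{j-1}\langle z_j,e_{j-1}-e_j\rangle+a_{j-1}\gamma_j=a_{j-1}\langle z_j,e_{j-1}\rangle .
$$
By (A.1), it follows that
$$
|\phi_j-\phi_{j-1}|\le2a_{j-1}\epsilon\|e_{j-1}\|/\gamma_{j-1}.
$$
Suppose that (A.2) holds before step $j$. Summing a geometric series gives $|\phi_j|\le C\epsilon/\|e_j\|$, which is at most one for large $K$. Then
$$
\|d_j\|^2=\langle z_j,d_j\rangle+\gamma_j\phi_j\le2\|e_j\|\|d_j\|+2\|e_j\|^2,
$$
which proves (A.2) for step $j$. The bound on $\phi_j$ gives the first part of (A.3). The second follows from $d_j-z_j=a_{j-1}(\gamma_j/\gamma_{j-1})s_{j-1}$ and (A.1).

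**The flexible variants.** Here $d_j$ is an orthogonal projection of $z_j$, which gives (A.2). The vector $e_{j+1}$ is orthogonal to $d_j$ and to all directions used in forming $d_j$, so $\langle e_{j+1},z_j\rangle=0$. By (A.1), the coefficient of $s_{j-1}$ in $d_j-z_j$ is
$$
-\frac{\langle z_j,s_{j-1}\rangle}{\|s_{j-1}\|^2}=a_{j-1}\frac{\gamma_j-\langle z_j,e_{j-1}\rangle}{\gamma_{j-1}}=c_{j-1}+O\Big(\frac\epsilon{\|e_{j-1}\|}\Big).
$$
This proves (A.3) for one stored direction.

Without truncation, $e_j$ is orthogonal to $z_0,\dots,z_{j-1}$. For $i\le j-2$ we therefore have
$$
\langle z_j,s_i\rangle=\langle\delta_j,s_i\rangle+\langle e_j,\delta_{i+1}-\delta_i\rangle .
$$
The $s_i$ are mutually orthogonal, so the remaining terms of $d_j-z_j$ have total norm at most
$$
\epsilon+\sum_{i\le j-2}\frac{2\epsilon\|e_j\|}{\|s_i\|}\le C\epsilon .
$$
This proves (A.3) in the last case.

## Appendix B. Derivation of inequality (3.5)

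We use two classical devices: the parameters of a chain sequence [3] and a real form of the Szegő recurrence [11]. The notation below is local to this appendix.

The case $m=1$ is trivial, so let $m\ge2$. Dividing $H$, $t$, and $\lambda_\pm$ by $\lambda_+-\lambda_-$ changes the ratio of the two sides of (3.5) by a factor independent of $m$. We may thus assume that $\lambda_+-\lambda_-=1$ and $\lambda_-=\xi'^2$.

Write $H-\lambda_-I=LL^\top$ with $L$ lower bidiagonal. Let $\zeta_1,\dots,\zeta_{2m-1}>0$ be the squares of $L_{11},L_{21},L_{22},\dots,L_{mm}$. Then $\beta(H)^2=\zeta_1\cdots\zeta_{2m-2}$. Define
$$
D_0=1,\qquad D_1=x,\qquad D_{i+1}=xD_i-\zeta_iD_{i-1}.
$$
These are the characteristic polynomials of the leading blocks of the tridiagonal matrix of order $2m$ with zero diagonal and off-diagonal entries $\sqrt{\zeta_i}$. Its eigenvalues are plus and minus the singular values of $L$, so they lie in $(-1,1)$. Hence
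$$
D_{2m}(x)=\det\big((x^2+\lambda_-)I-H\big),\qquad D_i(1)>0 .
$$
The numbers $g_i=1-D_{i+1}(1)/D_i(1)$ satisfy $g_0=0$ and, for $i\ge1$,
$$
\zeta_i=(1-g_{i-1})g_i,\qquad0<g_i<1 .
$$
Put $\ell=2m-3$, and define $\kappa\in(0,1/2]$ and $s\ge0$ by
$$
\prod_{i=1}^\ell g_i(1-g_i)=\kappa^{2\ell},\qquad\kappa=\frac1{2\cosh s}.
$$
Then
$$
\beta(H)^2=\zeta_1\cdots\zeta_{\ell+1}\le\kappa^{2\ell}\le\zeta_1\cdots\zeta_\ell. \tag{B.1}
$$

**An upper bound on $|\det(H-tI)|$.** Let $x=\sqrt{t-\lambda_-}\in[0,1]$ and $y=\sqrt{1-x^2}$. Starting from $(X_0,Y_0)=(1,0)$, define
$$
\begin{bmatrix}X_{i+1}\\Y_{i+1}\end{bmatrix}=\begin{bmatrix}x&-y\\y&x\end{bmatrix}\begin{bmatrix}(1-g_i)X_i\\g_iY_i\end{bmatrix}.
$$
Inverting the rotation gives $xX_i+yY_i=(1-g_{i-1})X_{i-1}$. Therefore
$$
X_{i+1}=xX_i-g_i(xX_i+yY_i)=xX_i-\zeta_iX_{i-1},
$$
and so $X_i=D_i(x)$. Since rotations preserve length,
$$
|D_{2m}(x)|\le\prod_{i=1}^\ell\max\{g_i,1-g_i\}=:M^\ell .
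$$
The geometric mean of the corresponding minima is $\kappa^2/M$. The inequality of arithmetic and geometric means gives $M+\kappa^2/M\le1$, and thus $M\le\kappa e^s$. Hence
$$
|\det(H-tI)|\le(\kappa e^s)^\ell. \tag{B.2}
$$

**A lower bound on $\det H$.** Evaluating the recurrence for $D_i$ at $x=\xi'\sqrt{-1}$ gives $\det H=r_0r_1\cdots r_{2m-1}$, where
$$
r_0=\xi',\qquad r_i=\xi'+\zeta_i/r_{i-1}\ge\xi' .
$$
Let $r$ be the geometric mean of $r_1,\dots,r_\ell$. Since $r_0\le r_\ell$, the geometric mean of $r_0,\dots,r_{\ell-1}$ is at most $r$. The geometric mean is superadditive, so (B.1) yields
$$
r\ge\xi'+\kappa^2/r.
$$
Equivalently, $r\ge\kappa e^u$ with $u=\operatorname{arsinh}(\xi'\cosh s)$. Thus
$$
\det H\ge\xi'^3(\kappa e^u)^\ell. \tag{B.3}
$$

Since $p\ge1$, the bounds (B.1)–(B.3) combine to
$$
\frac{|\det(H-tI)|\,\beta(H)^{p-1}}{(\det H)^p}\le\xi'^{-3p}e^{-(pu-s)\ell}\le\xi'^{-3p}e^{3h}\,e^{-2hm},
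$$
which is (3.5).
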